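\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=30mm]{geometry}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\MN}{\mathscr{M}_{\mathbb{N}}}
\newcommand{\RR}{\mathscr{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\suc}{\mathrm{succ}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}

\begin{document}

\title{\Large Sharp Asymptotics of Structural Information\\ over the Natural Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ishikawa's structural information $I$ of an object is the least size of a diagram of maps
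that represents it. For strings, with zero and successor as the structure maps, he bounded $I$
by a linear function of the Kolmogorov complexity $K$ and asserted a linear converse.
We show that the converse is false and determine the true relation. When the sets in a diagram
are iterated products of $\N$ and the one-point set, with different bracketings kept distinct,
\[
I=\frac{K}{2\log_2K-5\log_2\log_2K-\kappa+o(1)},\qquad \kappa=\log_2(2e^2\ln^32)=2.299\ldots,
\]
uniformly as $K\to\infty$. The formula holds for strings and, more generally, for the
recursively enumerable subsets of any fixed product of this kind. It is unchanged when finitely
many computable structure maps are added. We also settle two other conventions about products.
With a fixed, sufficiently large, finite stock of sets, the denominator becomes
$\log_2K-3\log_2\log_2K+O(1)$. If products of all lengths may be rebracketed free of charge,
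$I$ is bounded on strings.
\end{abstract}

\section{Introduction}

How many bits can a diagram hold? Ishikawa \cite{Ish} proposed to describe a subset of a space by
a diagram, which is a system of set equations made of unions, intersections, images and inverse
images. The maps in the diagram are built from a given set $\M$ of structure maps. The size of the
smallest diagram that describes a subset $A$ is its \emph{structural information} $I(A\,|\,\M)$.
No machine appears in this definition, so it is natural to test it on strings, where Kolmogorov
complexity is available for comparison.

\subsection{Is an Arrow Worth a Bounded Number of Bits?}

Let $\MN=\{0,\suc\}$, and let $\bar\sigma\subset\N\times\N$ be the graph of a binary string
$\sigma$ with an end marker. The main result of \cite{Ish}, Theorems 2 and 3 there, is the pair of
inequalities
\begin{equation}\label{eq:old}
I(\bar\sigma\,|\,\MN)\le 6K_U(\sigma)+c_U,\qquad K_U(\sigma)\le d_U\,I(\bar\sigma\,|\,\MN)+e_U ,
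\end{equation}
where $K_U$ is Kolmogorov complexity with respect to a universal machine $U$. The first is obtained
by spending a few arrows on each bit of a shortest program. The proof of the second assumes, in its
last step, that a diagram of size $n$ can be written down in $O(n)$ bits.

That assumption fails, and so does the second inequality. An arrow has unit cost wherever its
two ends are placed. If it carries a projection $\pi_i$, the index $i$ is free as well. Thus an
arrow makes three choices of about $\log n$ bits each. The worth of one choice is lost because the
arrows are not ordered. We shall see that the remaining two can be used in full.

\subsection{Related Work}

We know of no comparison between the two measures other than \eqref{eq:old}. That a network of $n$
elements stores on the order of $n\log n$ bits is a classical observation. It underlies the bounds
of Shannon \cite{Sha} and Lupanov \cite{Lup} for circuits, whose lower-order terms have been studied
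by Lozhkin \cite{Loz}. Closest to our question, Chaitin \cite{Cha} showed that the number of Turing
machine states needed to print the hardest strings of length $k$ is asymptotic to a constant times
$k/\log k$. We follow the general plan of these works, which is to match a counting bound with an
economical construction. The new difficulties here come from the products. A small diagram can
contain arbitrarily complicated sets, and we cannot afford to spend even one uninformative arrow on
each coordinate.

Several tools are borrowed. The enumeration of the least cross section is the argument of
\cite[Theorem 3]{Ish}, which is not affected by the error above, and the simulation of computation
by diagrams is also from that paper. For related results on which sets are definable by equations
over sets of numbers, see Je\.z and Okhotin \cite{JO}. To separate signals that meet at a vertex we
use superimposed coding \cite{KS}, in the form based on residues \cite{EGH}. Our proof that the
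types of a diagram may be erased is a simple case of Reynolds' parametricity argument \cite{Rey}.

\subsection{Overview of the Results}

We keep differently bracketed products distinct, and allow any finite set of computable structure
maps that contains $0$ and $\suc$. We prove that diagrams of size $n$ then hold
\begin{equation}\label{eq:lambda}
n\log_2\lambda(n)+o(n)\quad\text{bits},\qquad\text{where}\quad\lambda(n)=\frac{2n^2}{e^2\ln^3n}.
\end{equation}
This is a statement about each individual object. Up to the error term, every object whose
complexity is below \eqref{eq:lambda} has a diagram of size at most $n$, and no object whose
complexity is above it has one. Solving for $n$ gives the formula in the abstract
(Theorem~\ref{thm:main}). In particular, the upper bound $6K+O(1)$ in \eqref{eq:old} improves to
$(1+o(1))K/(2\log_2K)$, which is optimal.

Section~\ref{sec:def} fixes the definitions. Section~\ref{sec:comp} develops a way of programming
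with diagrams and gives a first example. Section~\ref{sec:main} contains the main theorem.
Section~\ref{sec:other} treats the other conventions about products, and Section~\ref{sec:disc}
concludes.

\section{Diagrams and the Measure}\label{sec:def}

\subsection{Definitions}

We restate the definitions of \cite{Ish} for the structure of natural numbers.

\begin{defn}
A \emph{type} is $\one=\{0\}$, or $\N$, or a product $X_1\times\dots\times X_r$ of types. Two types
are equal only if they are the same expression. A set $\M$ of maps is \emph{admissible} if it is a
finite set of total computable maps between types and contains $0:\one\to\N$ and $\suc:\N\to\N$.
\end{defn}

\begin{defn}
The members of $\M$, the identities $\id$, the maps $\omega:X\to\one$ and the projections
$\pi_i:X_1\times\dots\times X_r\to X_i$ are \emph{terms} of size $1$. From terms with suitable
domains and codomains we form the composition $f_1\circ f_2$ and the product term
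$f_1\times\dots\times f_r:x\mapsto(f_1(x),\dots,f_r(x))$. The size of either is one more than the
sum of the sizes of its parts.
\end{defn}

\begin{defn}
A \emph{diagram} is a finite directed multigraph in which every vertex has a type and is a
\emph{union}, an \emph{intersection} or a \emph{unit} vertex. A unit has type $\one$ and no incoming
arrow. An arrow from a vertex of type $X$ to one of type $Y$ carries either the image map of a term
$f:X\to Y$ or the inverse image map $f^{-1}$ of a term $f:Y\to X$. The size of the arrow is that of
$f$, and the size of the diagram is the total size of its arrows.

A \emph{cross section} assigns to each vertex a subset of its type. Each unit must get $\one$. Each
union (intersection) vertex that has incoming arrows must get the union (intersection) of the sets
that these arrows deliver from their tails.
\end{defn}

\begin{defn}
A diagram with a distinguished \emph{output} vertex of type $X$ \emph{represents} $A\subset X$ if
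every cross section assigns $A$ to the output. The least size of such a diagram is $I(A\,|\,\M)$,
which is $\infty$ if there is none.
\end{defn}

Two conventions deserve comment. First, the units are the sets on which \cite{Ish} prescribes the
partial cross section, and the proof of Theorem~3 there treats them as having no incoming arrow.
Some such condition is needed, since otherwise a fixed diagram without cross sections would
represent everything vacuously. Second, \cite{Ish} sometimes drops the brackets in products of
bounded length. Section~\ref{sec:other} examines what happens when this is made part of the
definition.

\subsection{Notations}

\begin{enumerate}[i)]
\item We write $\log$ for $\log_2$, $[m]$ for $\{1,\dots,m\}$, and $Z^m$ for the product of $m$
copies of a type $Z$. We put $\varepsilon(n)=(\log\log n)^2/\log n$.

\item A vertex and the subset that a cross section assigns to it are denoted by the same letter.
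Finite objects are coded by natural numbers when they occur as elements of a vertex of type $\N$.

\item We fix an optimal universal machine $U$, and $K_U(\tau)=\min\{|p|:U(p)=\tau\}$.

\item We fix a type $X$ and a standard numbering $(E_\tau)$ of its recursively enumerable (r.e.)
subsets by binary strings. For an r.e.\ set $A\subset X$, let
$K(A)=\min\{K_U(\tau):E_\tau=A\}$. Constants may depend on $U$, $X$, the numbering and $\M$, but
never on $A$.

\item For a string $\sigma$, let
$\bar\sigma=\{(i,\sigma[i]):0\le i<|\sigma|\}\cup\{(|\sigma|,0),(|\sigma|,1)\}$. We can recover
$\sigma$ from any enumeration of $\bar\sigma$ by waiting for the end marker and for all earlier
positions. Hence
\begin{equation}\label{eq:string}
K(\bar\sigma)=K_U(\sigma)+O(1).
\end{equation}
\end{enumerate}

\section{Computation}\label{sec:comp}

\subsection{Cross Sections and Rules}

\begin{lem}\label{lem:least}
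Let $\M$ be admissible. Every diagram has a least cross section, and its sets are r.e.\ uniformly in
the diagram.
\end{lem}
\begin{proof}
Let $s_0$ assign $\one$ to the units and $\emptyset$ to the other vertices. Obtain $s_{t+1}$ from
$s_t$ by recomputing every vertex that has incoming arrows. The sequence increases and stays below
every cross section. Images, inverse images, finite unions and finite intersections commute with
increasing unions, so $\bigcup_ts_t$ is a cross section. These operations also act effectively on
r.e.\ sets.
\end{proof}

In particular, a represented set is the output of the least cross section, and so it is r.e.

The rest of this section uses only $\MN$. An \emph{expression} is built from typed variables by
$0$, $\suc$, projections and the formation of tuples. A \emph{rule} is an equation
$V=\{\xi:\phi\}$. Here $\xi$ is an expression, and $\phi$ is built by $\wedge$ and $\vee$ from atoms
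$\xi'=\xi''$ and $\xi'\in V'$, where $V'$ is a vertex that may be $V$ itself. All variables range
over their types, so those that are absent from $\xi$ are existentially quantified.

\begin{lem}\label{lem:rule}
A rule can be imposed on a new vertex $V$ by adding arrows and auxiliary vertices, the latter being
determined by the vertices named in $\phi$. The added size is bounded by a function of the length of
the rule, where each $\pi_i$ counts as one symbol. The bound does not depend on the types.
\end{lem}
\begin{proof}
Let $\Pi$ be the product of the types of the variables. Each expression is a term with domain $\Pi$
and of bounded size. We give each subformula a vertex of type $\Pi$. For $\xi'\in V'$ we use the
arrow $\xi'^{-1}$ from $V'$. For $\xi'=\xi''$ we use $(\xi'\times\xi'')^{-1}$ from a diagonal, which
is made from a unit by an arrow $\omega^{-1}$ followed by an arrow $\id\times\id$. For $\wedge$ and
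$\vee$ we use two identity arrows into an intersection or a union vertex. Finally, an arrow $\xi$
leads from the vertex of $\phi$ to $V$.
\end{proof}

\begin{lem}\label{lem:re}
Every r.e.\ subset of a type is represented by a diagram. Moreover,
$I(\{z\}\,|\,\MN)=O(\log(z+2))$ for $z\in\N$.
\end{lem}
\begin{proof}
Rules without recursion give the graphs of the initial functions and of compositions. Suppose that a
function is defined by primitive recursion from functions with graphs $G_0$ and $G_1$. By induction
on $y$, its graph is the only solution of
\[
G=\{(\vec x,y,z):(y=0\wedge(\vec x,z)\in G_0)\vee
(y=\suc(y')\wedge(\vec x,y',z')\in G\wedge(\vec x,y',z',z)\in G_1)\}.
\]
By Kleene's normal form, one more rule gives any r.e.\ subset of $\N^r$. Another rule rearranges the
coordinates into the required type. For $\{z\}$, use the graph of $(x,b)\mapsto2x+b$ and one rule
for each binary digit of $z$.
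\end{proof}

From now on, a rule may therefore mention any fixed r.e.\ relation at constant cost. It may also
mention a number $z$ at constant cost, once a vertex $\{z\}$ is present. A chain of $\suc$ arrows
provides all of $\{0\},\{1\},\dots,\{m\}$ at cost $m+1$.

\subsection{Decoding}

The next lemma reduces upper bounds on $I$ to finding many small diagrams with different outputs.

\begin{lem}\label{lem:decode}
Suppose that an algorithm, given a large $n$, prints a list $R_{n,1},\dots,R_{n,W_n}$ of distinct
finite subsets of $\N$ and halts. If $K(A)\le\log W_n-1$, then for some $j$,
\[
I(A\,|\,\MN)\le I(R_{n,j}\,|\,\MN)+O\bigl(\log n+\log(|R_{n,j}|+2)\bigr).
\]
\end{lem}
\begin{proof}
List the binary strings $p_1,p_2,\dots$ in order of length. There is $j\le W_n$ with
$A=E_{U(p_j)}$. Take diagrams for $R=R_{n,j}$, for $\{n\}$ and for $\{|R|\}$. Let $D_c$ be the set of
positions of the ones in the binary expansion of $c$. Consider the rule
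\[
C=\{c:c=0\vee(c'\in C\wedge x\in R\wedge(c',x,c)\in J)\},
\]
where $J$ is the computable relation ``$x\notin D_{c'}$ and $c=c'+2^x$.'' By induction on $c$, its
only solution is $C=\{c:D_c\subset R\}$.

Let $\Psi$ be the set of all $(n',a,c,x)$ such that $|D_c|=a$ and, for some $j'$, we have
$D_c=R_{n',j'}$, the computation $U(p_{j'})$ halts, and $x\in E_{U(p_{j'})}$. This is a fixed r.e.\
relation. The only subset of $R$ with $|R|$ elements is $R$, so
$A=\{x:c\in C\wedge(n,|R|,c,x)\in\Psi\}$.
\end{proof}

\subsection{Example}\label{sec:example}

Let $m=\lceil n/\ln n\rceil$, and let $g:[m]^2\to[m]$ be a partial function defined at $N$ points.
For $l\in[m]$, take an intersection vertex $Q_l$ of type $\N^{m+1}$. It receives an arrow
$\pi_{m+1}^{-1}$ from $\{l\}$, and an arrow $\pi_i^{-1}$ from $\{j\}$ whenever $g(l,i)=j$. Form
\[
Q=\bigcup_{l\in[m]}Q_l,\qquad
R=\bigcup_{i\in[m]}\{(\pi_{m+1}x,\,i,\,\pi_ix):x\in Q\wedge\pi_ix\le m\}.
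\]
The section of $R$ over $(l,i)$ is $\{g(l,i)\}$ if this is defined, and $\{0,\dots,m\}$ otherwise.
So we get $\binom{m^2}{N}m^N\ge(m^3/N)^N$ different sets from diagrams of size $N+O(m)$. Take
$N=n-cm$ for a large integer constant $c$. By Lemma~\ref{lem:decode}, size $n$ suffices for all
objects of complexity up to $n\log\lambda(n)-O(n)$.

This already refutes the second inequality in \eqref{eq:old}. However, the example spends a few
arrows on the address of each vertex and of each coordinate, and this wastes $\Theta(n)$ bits. To
reach \eqref{eq:lambda}, the arrows used for addressing must carry almost as much information as the
others. Projections must also be used in both directions, which creates cycles.

\section{Comparison with Kolmogorov Complexity}\label{sec:main}

\begin{thm}\label{thm:main}
Let $\M$ be admissible and let $X$ be a type. A set $A\subset X$ has finite structural information
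if and only if it is r.e. For every r.e.\ set $A\subset X$ with $K=K(A)$ sufficiently large,
\[
I(A\,|\,\M)=\frac{K}{2\log K-5\log\log K-\kappa+O(\varepsilon(K))},\qquad
\kappa=\log(2e^2\ln^32).
\]
\end{thm}
\begin{proof}
The first assertion follows from Lemmas~\ref{lem:least} and~\ref{lem:re}. For the second we use
Theorems~\ref{thm:upper} and~\ref{thm:lower} below. Let $n=I(A\,|\,\M)$. By
Theorem~\ref{thm:lower}, $n$ tends to infinity with $K$, and
$K\le n(\log\lambda(n)+O(\varepsilon(n)))$. Since $I(A\,|\,\MN)\ge n$, Theorem~\ref{thm:upper}
applied to $n-1$ gives the reverse inequality. Thus
\[
K/n=\log\lambda(n)+O(\varepsilon(n)).
\]
It follows that, up to factors $1+O(\log\log K/\log K)$, we have $\log n=\log K$ and
$n=K/(2\log K)$, and hence $\lambda(n)=K^2/(2e^2\ln^32\cdot\log^5K)$. Substituting this gives the
formula.
\end{proof}

\begin{cor}
For binary strings $\sigma$, the same formula holds for $I(\bar\sigma\,|\,\MN)$ with
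$K=K_U(\sigma)$. In particular, $K_U(\sigma)/I(\bar\sigma\,|\,\MN)\to\infty$ as $|\sigma|\to\infty$.
\end{cor}
\begin{proof}
Use \eqref{eq:string} and the fact that $K_U(\sigma)\to\infty$ as $|\sigma|\to\infty$.
\end{proof}

\subsection{Storing a Program in a Diagram}

\begin{thm}\label{thm:upper}
There is a constant $c$ such that, for all large $n$ and all r.e.\ $A\subset X$,
\[
K(A)\le n\bigl(\log\lambda(n)-c\,\varepsilon(n)\bigr)\quad\text{implies}\quad I(A\,|\,\MN)\le n.
\]
\end{thm}
\begin{proof}
Throughout this subsection $n$ is large, and
\begin{gather*}
L=\lceil\ln n\rceil,\qquad m=\lceil n/\ln n\rceil,\qquad M=\lceil m/L\rceil,\\
h=\lceil17\log L\rceil,\qquad d=4h+4,\qquad N=n-(d+4)m-d^2M.
\end{gather*}
A \emph{word} is a sequence of one to four elements of $[M]$. We identify it with the number that
has these digits in base $M+1$. A tuple of words stands for their concatenation.

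A \emph{wiring} consists of maps $y_t,p_t:[m]\to[M]$ for $t\in[d]$, maps
$\alpha,\alpha',\beta,\beta':[m]\to[M]^2$, and a set $H$ of $N$ quadruples
$(i,j,l,*)\in[m]^3\times\{\up,\dn\}$. We put $\eta=(y_1,y_2)$ and $\eta'=(y_3,y_4)$, and require the
following.
\begin{enumerate}
\item[(W1)] The maps $\eta,\alpha,\beta$ are strictly increasing, and $\eta',\alpha',\beta'$ are
injective.
\item[(W2)] No two members of $H$ have the same pair $(i,j)$.
\item[(W3)] Each $l$ is the third entry of at most $L^2$ members of $H$, and each $p_t$ takes each
value at most $L^2$ times.
\end{enumerate}

Lemma~\ref{lem:count} shows that the number $W_n$ of wirings satisfies
$\log W_n\ge n\log\lambda(n)-O(n\varepsilon(n))$. Lemma~\ref{lem:build} attaches to each wiring a
finite set $R$, its \emph{record}, which is computable from $n$ and the wiring and satisfies
\begin{equation}\label{eq:record}
I(R\,|\,\MN)\le N+(d+4)m+O(dM),\qquad\log(|R|+2)=O(dL).
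\end{equation}
Lemma~\ref{lem:read} shows that different wirings have different records. By
Lemma~\ref{lem:decode}, every $A$ with $K(A)\le\log W_n-1$ then has
$I(A\,|\,\MN)\le n-d^2M+O(dM)$. This is at most $n$, because $d\to\infty$. The theorem therefore
follows from the lemmas below.
\end{proof}

\begin{lem}\label{lem:count}
$\log W_n\ge n\log\lambda(n)-O(n\varepsilon(n))$.
\end{lem}
\begin{proof}
Choose the maps and a sequence of $N$ quadruples uniformly at random. There are
$M^{2(d+4)m}(2m^3)^N$ outcomes. Since $m\le M^2/2$, each of the six maps in (W1) is injective with
probability at least $2^{-m}$. The $N$ pairs $(i,j)$ are distinct with probability at least
$(1-N/m^2)^N\ge e^{-2L^2}$. Condition (W3) concerns $m+dM\le n$ binomial variables of mean at most
$L$, so it fails with probability at most $n(e/L)^{L^2}=o(1)$. These eight events depend on disjoint
sets of choices, so they hold together with probability $2^{-O(m)}$.

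Forget the order of the quadruples, and renumber the indices $i$, $l$ and $j$ so that $\eta$,
$\alpha$ and $\beta$ increase. Each wiring then comes from at most $N!\,m!^3$ outcomes. By
Stirling's formula,
\[
\log W_n\ge N\log\frac{2em^3}{N}-3m\log m+2(d+4)m\log M-O(m).
\]
Write $\lambda=\lambda(n)$. We have
\[
2em^3/N\ge e^3\lambda,\qquad 3m\log m\le3n\log e+O(L),\qquad 2\log M\ge\log\lambda-O(\log L).
\]
Since $n-N=O(dm)$ and $\log L=O(d)$, it follows that
\[
\log W_n\ge(N+(d+4)m)\log\lambda-O(d^2m)=n\log\lambda-O(d^2m).
\]
Finally, $d^2m=O(n\varepsilon(n))$.
\end{proof}

The construction of the record needs two devices. The first separates superimposed signals. Let
$\RR$ consist of $\emptyset$ and of all residue classes in $\N$ with modulus at most $L^4$. Then
$\N\in\RR$ and $|\RR|\le L^8$.

\begin{lem}\label{lem:res}
If $Z$ is a set of at most $L^2$ words and $z\notin Z$ is a word, then some $\rho\in\RR$ contains
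$z$ and is disjoint from $Z$. Consequently, such a set $Z$ is determined by
$\{\rho\in\RR:\rho\cap Z=\emptyset\}$, and a word $z$ is determined by $\{\rho\in\RR:z\in\rho\}$.
\end{lem}
\begin{proof}
The positive integer $\prod_{z'\in Z}|z-z'|$ is at most $(M+1)^{4L^2}$, so it has $O(L^3)$ prime
divisors. By Chebyshev's bound there are $\Omega(L^4/\log L)$ primes up to $L^4$. Take the class of
$z$ modulo one that does not divide the product.
\end{proof}

The second device provides $M^2$ addresses at cost $O(M)$, each reached by one arrow of size $1$.

\begin{lem}\label{lem:port}
For any type $Z$, each of the following can be built with size $O(M)$, the constant being
independent of $Z$.
\begin{enumerate}[a)]
\item \emph{Supply ports.} Let a vertex $G\subset\N\times\N\times Z$ be given whose sections $G_a$,
$a\in[M]^2$, are all nonempty. Then any $G_a$ can be delivered to any vertex of type $Z$ by one
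further arrow of size $1$.
\item \emph{Reading ports.} A vertex of type $Z$ can be attached to any address $a\in[M]^2$ by one
further arrow of size $1$, and there is a vertex $G'\subset\N\times\N\times Z$ with the following
property. If the attached vertices are nonempty and have distinct addresses, then $G'_a$ is the
vertex attached to $a$ if there is one, and is $Z$ otherwise.
\end{enumerate}
\end{lem}
\begin{proof}
a) With $x$ ranging over $Z^M$, form
\[
C=\bigcap_{r\in[M]}\{(p,x):(p,r,\pi_rx)\in G\},\qquad C_p=\{x:(p,x)\in C\}\quad(p\in[M]).
\]
Then $C_p=\prod_rG_{(p,r)}$. The factors are nonempty, so the arrow $\pi_r$ from $C_p$ delivers
$G_{(p,r)}$.

b) For $p\in[M]$, take an intersection vertex $C'_p$ of type $Z^M$ with an arrow $\omega^{-1}$ from a
unit. A vertex is attached to $(p,r)$ by an arrow $\pi_r^{-1}$ from it to $C'_p$. Under the
hypothesis, $C'_p$ is a product of nonempty sets whose $r$th factor is the desired $G'_{(p,r)}$.
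Form
\[
C'=\bigcup_{p\in[M]}\{(p,x):x\in C'_p\},\qquad
G'=\bigcup_{r\in[M]}\{(p,r,\pi_rx):(p,x)\in C'\}.
\]
Both constructions use the vertices $\{1\},\dots,\{M\}$, $O(M)$ rules of bounded length, and $O(M)$
other arrows of size $1$.
\end{proof}

\begin{lem}\label{lem:build}
Each wiring has a record $R$, defined in the proof, that is computable from $n$ and the wiring and
satisfies \eqref{eq:record}.
\end{lem}
\begin{proof}
We begin with the vertices $\{n\}$ and $\{0\},\dots,\{M\}$, at cost $O(M)$. Note that $d\le M$. Any
relation that is decidable uniformly in $n$ is now available at constant cost. Each equality below
is shown to hold in every cross section.

\medskip\noindent\emph{Step 1: tests.}
We call the elements of $[d]$ \emph{layers}. A \emph{layer test} is a pair
$(\rho,t)\in\RR\times[d]$, and a \emph{data test} is a pair $(\rho,\rho')\in\RR^2$. There are at most
$L^{17}\le2^h$ tests. We give each test $\gamma$ a set $S(\gamma)$ of layers such that:
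\begin{enumerate}
\item[(S1)] if $\gamma=(\rho,t)$ is a layer test, then $t\notin S(\gamma)$;
\item[(S2)] $S(\gamma)\supset\{3,4\}$ if $\gamma$ is a layer test with $t\le2$, and
$S(\gamma)\supset\{1,2\}$ otherwise;
\item[(S3)] $|S(\gamma)\setminus S(\gamma')|\ge2$ whenever $\gamma\ne\gamma'$.
\end{enumerate}
To do so, split $[d]$ into the $2h+2$ pairs $\{1,2\},\{3,4\},\dots$, and let each $S(\gamma)$ be a
union of $h+1$ pairs. Conditions (S1) and (S2) leave at least $\binom{2h}{h}\ge2^h$ options for each
test. So the sets can be chosen greedily to be distinct, and this gives (S3).

A \emph{token} is a pair $\langle\gamma,\nu\rangle$, where $\gamma$ is a test and
$\nu\in[M]^{S(\gamma)}$. Its \emph{tag} $\hat\nu$ is $(\nu_3,\nu_4)$ in the first case of (S2), and
$(\nu_1,\nu_2)$ in the second. We also take a \emph{marker} $\#b$ for each $b\in[M]^2$. Tokens and
markers are coded by distinct natural numbers.

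\medskip\noindent\emph{Step 2: one vector for each test.}
For $t\in[d]$ and $y\in[M]$, form the vertex
\begin{align*}
Y_{t,y}={}&\{\langle\gamma,\nu\rangle:t\in S(\gamma),\ \nu_t=y\}\\
&\cup\{\langle\gamma,\nu\rangle:\gamma=(\rho,t)\text{ for some }\rho
\text{ with }(\hat\nu,y)\notin\rho\}.
\end{align*}
For $t\in[d]$ and $p\in[M]$, take an intersection vertex $P_{t,p}$ of type $\N^m$ with an arrow
$\omega^{-1}$ from a unit. For each $t\in[d]$ and $i\in[m]$, draw the arrow
\begin{equation}\label{eq:layer}
Y_{t,y_t(i)}\xrightarrow{\ \pi_i^{-1}\ }P_{t,p_t(i)}.
\end{equation}
Then $P_t=\bigcap_pP_{t,p}$ equals $\prod_iY_{t,y_t(i)}$. Define $\delta_\gamma\in\N^m$ by
\[
\delta_\gamma(i)=\bigl\langle\gamma,(y_t(i))_{t\in S(\gamma)}\bigr\rangle\qquad(i\in[m]).
\]
We claim that $\bigcap_{t\in S(\gamma)}P_t=\{\delta_\gamma\}$. A token of a test
$\gamma'\ne\gamma$ can lie in a set $Y_{t,y}$ only for $t\in S(\gamma')$ and for at most one further
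layer $t$. By (S3), it is not in $\bigcap_{t\in S(\gamma)}Y_{t,y_t(i)}$. By (S1), a token
$\langle\gamma,\nu\rangle$ is in this intersection exactly when $\nu_t=y_t(i)$ for all
$t\in S(\gamma)$. This proves the claim, and so we can form the vertex
\[
\Delta=\bigcap_{t\in[d]}\{(\gamma,x):\gamma\text{ is a test}\wedge(t\notin S(\gamma)\vee x\in P_t)\}
=\{(\gamma,\delta_\gamma):\gamma\text{ is a test}\}.
\]

\medskip\noindent\emph{Step 3: the data.}
For $a,b\in[M]^2$, define the following sets, in which $\gamma=(\rho,\rho')$ ranges over the data
tests:
\[
F_a=\{\delta_\gamma:a\in\rho'\},\qquad
G_b=\{\#b\}\cup\{\langle\gamma,\nu\rangle:(\hat\nu,b)\notin\rho\}.
\]
They are nonempty. Each family consists of the sections of one vertex, which a single rule defines,
with the help of $\Delta$ in the first case. Build supply ports for both families.

For $l\in[m]$, take an intersection vertex $Q_l$ of type $\N^m$ and supply it with $F_{\alpha(l)}$.
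For $j\in[m]$, take a union vertex $B_j$ of type $\N$ and supply it with $G_{\beta(j)}$. Draw
\begin{equation}\label{eq:data}
B_j\xrightarrow{\ \pi_i^{-1}\ }Q_l\quad\text{for }(i,j,l,\up)\in H,\qquad
Q_l\xrightarrow{\ \pi_i\ }B_j\quad\text{for }(i,j,l,\dn)\in H.
\end{equation}

These arrows may form cycles, but the cross section is still determined. Put
\[
z(i,j)=(\eta(i),\beta(j)),\qquad Z_l=\{z(i,j):(i,j,l,\up)\in H\}.
\]
The map $z$ is injective by (W1). Since $Q_l\subset F_{\alpha(l)}$, every element of $Q_l$ is
$\delta_\gamma$ for a data test $\gamma$. For such a test the token $\delta_\gamma(i)$ has tag
$\eta(i)$, so it determines both $\gamma$ and $i$. The equation at $B_j$ is
\begin{equation}\label{eq:Bdef}
B_j=G_{\beta(j)}\cup\bigcup_{(i,j,l,\dn)\in H}\pi_i(Q_l).
\end{equation}
Hence, for a data test $\gamma=(\rho,\rho')$,
\begin{equation}\label{eq:B}
\delta_\gamma(i)\in B_j\iff z(i,j)\notin\rho,\ \text{ or }\ \delta_\gamma\in Q_l
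\text{ for some }l\text{ with }(i,j,l,\dn)\in H.
\end{equation}
If $(i,j)$ occurs in $H$ with $\up$, then (W2) excludes the second alternative. The equation at
$Q_l$ therefore gives
\begin{equation}\label{eq:Q}
Q_l=\{\delta_{(\rho,\rho')}:\alpha(l)\in\rho',\ \rho\cap Z_l=\emptyset\}.
\end{equation}
This determines every $Q_l$, and then \eqref{eq:Bdef} determines every $B_j$.

\medskip\noindent\emph{Step 4: the record.}
Build reading ports $F'$ for the type $\N^m$ and $G'$ for the type $\N$. Attach $Q_l$ to the address
$\alpha'(l)$ of the first, and $B_j$ to the address $\beta'(j)$ of the second. The hypothesis of
Lemma~\ref{lem:port}\,b) holds by (W1), because $\delta_{(\emptyset,\N)}\in Q_l$ and
$\#\beta(j)\in B_j$. The record $R$ is the set of codes of the following tuples, where $\gamma$ is a
test, $t\in[d]$, $p\in[M]$, $a,b\in[M]^2$, and $x$ is a token or a marker:
\[
(1,t,p,\gamma)\ \text{ if }\delta_\gamma\in P_{t,p};\qquad
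(2,a,\gamma)\ \text{ if }\delta_\gamma\in F'_a;\qquad
(3,b,x)\ \text{ if }x\in G'_b.
\]
With $\Delta$ at hand, $R$ is a union of $dM+2$ vertices defined by rules of bounded length.

The diagram has $dm$ arrows in \eqref{eq:layer}, $N$ arrows in \eqref{eq:data}, and $4m$ arrows that
join the $Q_l$ and $B_j$ to ports. All of these have size $1$. Everything else has total size
$O(dM)$. There are at most $L^{17}M^d$ tokens, so $\log(|R|+2)=O(dL)$. The explicit formulas above
compute $R$ from $n$ and the wiring.
\end{proof}

\begin{lem}\label{lem:read}
For a given $n$, a wiring is determined by its record.
\end{lem}
\begin{proof}
\emph{The layers.} Let $\eta_t=\eta'$ for $t\le2$ and $\eta_t=\eta$ for $t\ge3$, and put
\[
Z_{t,p}=\{(\eta_t(i),y_t(i)):p_t(i)=p\}.
\]
By (S1) and the definition of $Y_{t,y}$, we have $\delta_{(\rho,t)}\in P_{t,p}$ exactly when
$\rho\cap Z_{t,p}=\emptyset$. So the record determines every $Z_{t,p}$, by (W3) and
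Lemma~\ref{lem:res}. The sets with $t=3$ give the range of $\eta$. Since $\eta$ increases, they give
$\eta$ itself. The sets with $t\ge3$ now give $y_t$ and $p_t$ for those layers. In particular we know
the injective map $\eta'$, and the sets with $t\le2$ give $p_1$ and $p_2$.

\emph{The addresses.} By \eqref{eq:Q}, no $Q_l$ contains $\delta_{(\emptyset,\emptyset)}$. So $a$ is
in the range of $\alpha'$ exactly when $\delta_{(\emptyset,\emptyset)}\notin F'_a$. If
$a=\alpha'(l)$, then $\delta_{(\emptyset,\rho')}\in F'_a$ exactly when $\alpha(l)\in\rho'$, and this
determines $\alpha(l)$. Thus we know the set of pairs $(\alpha(l),\alpha'(l))$. Since $\alpha$
increases, we know both maps. Likewise, $G'_b$ contains the single marker $\#\beta(j)$ if
$b=\beta'(j)$, and contains all markers if $b$ is unused. This gives $\beta$ and $\beta'$.

\emph{The quadruples with $\up$.} We have $\delta_{(\rho,\N)}\in Q_l$ exactly when
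$\rho\cap Z_l=\emptyset$. By (W3) and Lemma~\ref{lem:res}, this determines $Z_l$. As $z$ is known and
injective, these quadruples are determined.

\emph{The quadruples with $\dn$.} Fix $(i,j)$. From what we already know and the record, we can find
the set
\[
\{\rho'\in\RR:\delta_{(\rho,\rho')}(i)\in B_j\text{ for some }\rho\in\RR\text{ with }z(i,j)\in\rho\}.
\]
By \eqref{eq:B}, it is empty if $H$ has no member $(i,j,l,\dn)$. Suppose that $H$ has such a member.
By (W2) it is unique and $z(i,j)\notin Z_l$, so some $\rho\in\RR$ contains $z(i,j)$ and misses $Z_l$.
By \eqref{eq:B} and \eqref{eq:Q}, the displayed set is then $\{\rho'\in\RR:\alpha(l)\in\rho'\}$. This
is nonempty and determines $l$.
\end{proof}

\subsection{Describing a Diagram}

\begin{thm}\label{thm:lower}
Let $\M$ be admissible. There is a constant $c$ such that, for all large $n$ and all $A\subset X$,
\[
I(A\,|\,\M)\le n\quad\text{implies}\quad
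K(A)\le n\Bigl(\log\lambda(n)+c\,\frac{\log\log n}{\log n}\Bigr).
\]
\end{thm}
\begin{proof}
Take a diagram of size at most $n$ that represents $A$. Delete repeated arrows and all vertices
outside the undirected component of the output. This does not change the output of the least cross
section, which is $A$. We call the resulting diagram \emph{reduced}.

There are infinitely many reduced diagrams of a given size, because types cost nothing. We therefore
erase the types. Call a type \emph{reserved} if it is a subexpression of $X$, or of the domain or
codomain of a member of $\M$. There are finitely many reserved types. A \emph{label} is a pair
$(P,i)$, where $P$ is a product type that is not reserved and $i$ indexes one of its factors, such
that the diagram contains a projection $\pi_i$ with domain $P$ or a product term with codomain $P$.

Give the labels distinct \emph{names} $\ell_1,\dots,\ell_k$, in any order. The factors of reserved
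types keep their indices as names. A \emph{skeleton} of the diagram consists of the graph, the kinds
of its vertices, the output, and the untyped term $f$ or $f^{-1}$ on each arrow. In these terms,
every projection and every part of a product term is marked with the name of the factor concerned,
in place of its index.

By Lemma~\ref{lem:skeleton}, an index of $A$ can be computed from any skeleton of the diagram. By
Lemma~\ref{lem:list}, one such skeleton belongs to a list that is computable from $n$ and has at
most $\lambda(n)^n2^{O(n\log\log n/\log n)}$ entries. So $A$ is described by $n$, in $O(\log n)$ bits,
together with a position in that list.
\end{proof}

\begin{lem}\label{lem:skeleton}
An r.e.\ index of the output of the least cross section can be computed from a skeleton.
\end{lem}
\begin{proof}
In this proof we allow the factors of a product to be indexed by any finite set of names.
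Lemma~\ref{lem:least} remains valid. A \emph{typing} of a skeleton assigns such types to its vertices
and subterms so that it becomes a diagram, with output of type $X$ and with the members of $\M$
having their own domains and codomains. The original diagram gives a typing. Indeed, we rename the
factors of its types, using fresh names for those that have none, and this changes the diagram only
by an isomorphism that is the identity on reserved types. Some typing can therefore be found by
search. By Lemma~\ref{lem:least}, it suffices to show that all typings give the same least output.

Every type has a zero element, all of whose entries are $0$. We define maps $c_{Y,Y'}:Y\to Y'$ by
recursion. If $Y=Y'=\N$, we take the identity. If both types are products, the component of
$c_{Y,Y'}(y)$ named $a$ is $c_{Y_a,Y'_a}(y_a)$ when $Y$ has a factor named $a$, and is zero
otherwise. In all other cases the map is constantly zero. Note that $c_{Y,Y}$ is the identity.

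Suppose that two typings interpret a subterm as $f:Y\to Z$ and as $f':Y'\to Z'$. Then
\[
c_{Z,Z'}\circ f=f'\circ c_{Y,Y'}.
\]
This is clear for $\id$ and $\omega$. For a member of $\M$, both maps $c$ are identities. For a
projection it is the definition of $c$, since both domains have the factor in question. It passes to
compositions. It also passes to product terms, because then $Z$ and $Z'$ have the same set of names.

Omitting subscripts, we get $c(f(S))=f'(c(S))$ and $c(f^{-1}(S))\subset f'^{-1}(c(S))$ for all
subsets $S$. Also, $c$ preserves unions and maps an intersection into the intersection of the
images. Let $s_t$ and $s'_t$ be the iterates in Lemma~\ref{lem:least} for the two typings. By
induction, $c(s_t(V))\subset s'_t(V)$ at every vertex $V$. At the output, $c$ is the identity. So the
first least output is contained in the second, and by symmetry they are equal.
\end{proof}

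\begin{lem}\label{lem:list}
From a large $n$ one can compute a list with at most $\lambda(n)^n2^{O(n\log\log n/\log n)}$ entries
that contains a skeleton of every reduced diagram of size at most $n$ with output of type $X$.
\end{lem}
\begin{proof}
Let the diagram have $v\le n+1$ vertices and $k\le2n$ labels, and put $w=v+k$. Choose an undirected
spanning tree rooted at the output, and number the vertices in preorder. The following arrows are
called \emph{leading}:
\begin{enumerate}[i)]
\item the arrows of the tree;
\item all arrows of size at least $2$;
\item for each label that occurs in no arrow of the first two kinds, one arrow in which it occurs.
\end{enumerate}
Let $n_1$ be their total size. The remaining $n_2\le n-n_1$ arrows are distinct and have size $1$.

\medskip\noindent\emph{The leading arrows.}
List the tree arrows in preorder, and then the other leading arrows in the order of their tails. The
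shape of the tree and this sorted sequence of tails take $O(v+n_1)$ bits. So do the kinds of the
vertices, the orientations of the tree arrows, the choices between $f$ and $f^{-1}$, and the terms
with the names of labels left blank. We supply the rest by \emph{references}, each of which has at
most $2n$ possible values.

First, the head of each leading arrow outside the tree takes one reference. Next, we go through the
product terms whose codomain is not reserved. If the codomain has not been met in this pass, its
labels receive the next unused names. Otherwise one reference points to an earlier product term with
the same codomain. Last, we go through the projections whose domain is not reserved. A label without
a name receives the next unused one, and a label that already has a name takes one reference. Flags
that distinguish these cases take $O(n_1)$ bits. All labels are now named.

Let $u$ be the number of references. We claim that
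\begin{equation}\label{eq:refs}
u+(w-1)\le2n_1,\qquad u\le\tfrac32n_1.
\end{equation}
Charge each vertex other than the root to the tree arrow that joins it to its parent. Charge each
label to the arrow at which it was named, and each reference to its own arrow. A tree arrow of size
$1$ is charged one vertex and at most one further item. An arrow of kind iii) is charged one label
and one reference. Now consider an arrow of size $s\ge2$. It is charged one item for an endpoint and
at most $s-1$ items for its projections. A product term is charged at most the number of its parts,
and these numbers sum to at most $s-1$. So the arrow is charged fewer than $2s$ items. At most
$s+1\le3s/2$ of them are references, namely one for the head and at most one for each subterm. This
proves \eqref{eq:refs}.

Put $\zeta=8\ln\ln n/\ln n$ and $\theta=(1-\zeta)\ln n$. Averaging the inequalities \eqref{eq:refs}
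with weights $1-\zeta$ and $\zeta$ gives
\[
u\le(2-\zeta/2)n_1-(1-\zeta)w+1.
\]
Note that $n^{\zeta/2}=\ln^4n$ and $w\le2n_1+1$. For given $v,k,n_1,u$, the number of descriptions of
the leading arrows is therefore at most
\begin{equation}\label{eq:leading}
2^{O(n_1+1)}n^u\le O(n)\Bigl(\frac{Cn^2}{\ln^4n}\Bigr)^{n_1}e^{-\theta w}
\end{equation}
for a constant $C$.

\medskip\noindent\emph{The remaining arrows.}
Arrange the vertices in a row so that those of equal type are consecutive. Split them into three
classes: the vertices with the type of a median vertex, those before them, and those after them. The
middle class has a single type, and each of the other two has at most $v/2$ vertices. For every
vertex we record its class. For every label $(P,i)$ we record the classes of the vertices of type
$P$ and of those of type $P_i$, the $i$th factor of $P$, or else that one of these types has no
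vertex. This takes $O(w)$ bits, which we absorb into \eqref{eq:leading}.

Since $P\ne P_i$, the two classes recorded for a label are not both the middle class. So either they
are different, or each has at most $v/2$ vertices. In both cases the product of their sizes is at
most $v^2/4$. Counting both $\pi_i$ and $\pi_i^{-1}$, there are at most $v^2/2$ candidates for an
arrow of size $1$ with a given label. There are $O(v^2)$ candidates that involve no label. For a
constant $c_0$, the total number of candidates is thus at most
\[
(k+c_0)v^2/2\le2\mu^3,\qquad\text{where }\mu=(w+c_0)/3.
\]
The inequality is that of the arithmetic and geometric means of $k+c_0$, $v/2$ and $v/2$. The set of
remaining arrows can be chosen in at most $(2\mu^3)^{n_2}/n_2!$ ways.

\medskip\noindent\emph{The total.}
We have $e^{-\theta w}\le n^{c_0}e^{-3\theta\mu}$. Maximizing over $\mu$ gives
$\mu^{n_2}e^{-\theta\mu}\le(n_2/(e\theta))^{n_2}$, where $0^0=1$. Together with
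$n_2!\ge(n_2/e)^{n_2}$, this yields
\[
\frac{(2\mu^3)^{n_2}}{n_2!}\,e^{-3\theta\mu}\le\Bigl(\frac{2n_2^2}{e^2\theta^3}\Bigr)^{n_2}
\le\Bigl(\frac{\lambda(n)}{(1-\zeta)^3}\Bigr)^{n_2}.
\]
Also, $Cn^2/\ln^4n\le\lambda(n)$ for large $n$. Summing over the values of $v,k,n_1,n_2,u$ that obey
\eqref{eq:refs} and $n_1+n_2\le n$, we find at most $n^{O(1)}\lambda(n)^n(1-\zeta)^{-3n}$
descriptions. They can be generated from $n$, and decoding the well-formed ones gives the list.
\end{proof}

\section{Other Conventions about Products}\label{sec:other}

The construction above uses long products. Suppose instead that we fix a finite set $\F$ of types,
and require that the types of all vertices and the domains and codomains of all subterms belong to
$\F$. Let $I_\F$ be the resulting measure.

\begin{prop}\label{prop:finite}
For each type $X$ there is a finite set $\F_0$ of types with the following property. If
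$\F\supset\F_0$ is finite and $\M$ is admissible, then for r.e.\ $A\subset X$ with $K=K(A)$
sufficiently large,
\[
I_\F(A\,|\,\M)=\frac{K}{\log K-3\log\log K+O(1)},
\]
where the constant may depend on $\F$. This remains true if the members of $\F$ that differ only in
bracketing are identified.
\end{prop}
\begin{proof}
Let $m=\lceil n/\ln n\rceil$, and let $H\subset[m]^2$ have $N$ elements. For $j\in[m]$, take a union
vertex $B_j$ with identity arrows from $\{0\}$ and from each $\{i\}$ with $(i,j)\in H$. The set
$\bigcup_j\{(x,j):x\in B_j\}$ determines $H$ and has a diagram of size $N+O(m)$. Take $N=n-cm$ for a
large integer constant $c$. Then $\log\binom{m^2}{N}\ge n\log(n/\ln^2n)-O(n)$, and by
Lemma~\ref{lem:decode} size $n$ suffices up to this complexity. These diagrams, including the
decoder, use a fixed finite set $\F_0$ of types.

Conversely, with or without the identifications, there are only finitely many typed terms of size
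$1$. In the proof of Lemma~\ref{lem:list} we can therefore record all types at $O(1)$ bits for each
vertex and for each subterm of a leading arrow, and no labels are needed. The only references are
the heads of the arrows of size at least $2$ outside the tree. Thus $u\le n_1-(v-1)$ and
$u\le n_1/2$, so that $u\le(1-\zeta/2)n_1-(1-\zeta)v+1$. For given parameters, the number of
descriptions is at most
\[
O(n)\Bigl(\frac{Cn}{\ln^4n}\Bigr)^{n_1}e^{-\theta v}\,\frac{(Cv^2)^{n_2}}{n_2!}
\le O(n)\Bigl(\frac{C'n}{\ln^2n}\Bigr)^{n}
\]
for constants $C$ and $C'$, because $v^{2n_2}e^{-\theta v}\le(2n_2/(e\theta))^{2n_2}$.

As in the proof of Theorem~\ref{thm:main}, $n=I_\F(A\,|\,\M)$ now satisfies
$K/n=\log n-2\log\log n+O(1)$. Hence $\log n=\log K-\log\log K+O(1)$, and the formula follows.
\end{proof}

At the other extreme, free rebracketing of long products lets a diagram read the length of a
product.

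\begin{prop}\label{prop:collapse}
Suppose that, for every $z\ge1$, the types $\N\times\N^z$ and $\N^z\times\N$ are both identified with
$\N^{z+1}$, each keeping its projections. Then $I(A\,|\,\MN)$ is bounded on the r.e.\ subsets of $X$.
In particular, it is bounded on strings.
\end{prop}
\begin{proof}
Let $x$ and $x'$ range over $\N^z$. The identification makes the following rule well formed:
\[
G=\{(t,x):(t=0\wedge(0,x)=(x,0))\vee(t=\suc(t')\wedge(t',x')\in G\wedge(t,x')=(x,a))\}.
\]
The equation $(0,x)=(x,0)$ says that $x$ is the zero vector. By induction on $t$, we have
$(t,x)\in G$ exactly when $x_i=\max(t-i+1,0)$ for all $i\in[z]$. Therefore
\[
\{t:(t,x)\in G\wedge\pi_zx=\suc(0)\}=\{z\}.
\]
By Lemma~\ref{lem:rule}, the size of this diagram is bounded independently of $z$. Let $\tau_z$ be
the $z$th binary string. One more rule, using the fixed r.e.\ relation
$\{(z,y):y\in E_{\tau_z}\}$, gives $E_{\tau_z}$.
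\end{proof}

\section{Discussion and Conclusion}\label{sec:disc}

Does structural information generalize Kolmogorov complexity? It is not linearly equivalent to it
under any of the three conventions considered here, and Proposition~\ref{prop:collapse} shows that
one of them makes it trivial on strings. Under the other two, however, each measure determines the
other up to a factor $1+o(1)$, with a conversion that depends neither on the universal machine nor
on the admissible structure maps. In this sense the connection proposed in \cite{Ish} is tighter than
an equivalence up to unspecified constant factors.

When bracketings are kept distinct, Theorem~\ref{thm:main} determines $I$ from $K$ up to a relative
error $O((\log\log K/\log K)^2)$. We do not know whether some function of $K$ determines $I$ up to an
additive constant. We have also not treated diagrams with complement, for which a least cross section
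need not exist.

\end{document}
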